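\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Repart}{\operatorname{Re}}
\newcommand{\Impart}{\operatorname{Im}}
\newcommand{\scle}{\preceq_{\mathrm{sc}}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Stable product formulas and the scale-mixture order of marginals of $\ell_p$ balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Gaussian variable of shape $p$ is a positive scale mixture of one of shape $q$ exactly when $p\le q$. These variables are limits of coordinates of $\ell_p$ and $\ell_q$ balls, and we determine for how many coordinates the factorization holds before the limit is taken. Let $U_p^{N,n}$ consist of the first $n$ coordinates of a uniform point in the unit ball of $\ell_p^N$, $N\ge2$. For distinct $p,q\in(0,\infty)$, we prove that $U_p^{N,n}\stackrel{d}{=}DU_q^{N,n}$ for some independent positive diagonal random matrix $D$ if and only if
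\[
p<q\qquad\text{and}\qquad N-n\ge(n-1)\max\left\{p,\frac{pq}{2(q-p)}\right\}.
\]
The threshold changes form at $q=2p$, and it is the same for the cone measures of the spheres when $n<N$. The proof rests on a sharp product formula for the Mittag-Leffler density $M_\alpha$, $0<\alpha<1$: the function $t^{-\delta}M_\alpha(at)M_\alpha(bt)$ is a positive mixture of dilates of $M_\alpha$ for all $a,b>0$ if and only if $\delta\ge\max\{0,(2\alpha-1)/(2-2\alpha)\}$. In particular, for every $\alpha\le1/2$, the function $M_\alpha/M_\alpha(0)$ is the kernel of an associative convolution of probability laws on the half-line.
\end{abstract}

\end{frontmatter}

\section{Introduction}

For $p>0$, let $B_p^N=\{x\in\R^N:\|x\|_p^p=\sum_i|x_i|^p\le1\}$. For $1\le n\le N$, let $U_p^{N,n}$ be the vector of the first $n$ coordinates of a uniform point in $B_p^N$. Its density on $B_p^n$ is proportional to
\begin{equation}
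\left(1-\|x\|_p^p\right)^{(N-n)/p}.
\label{eq:density}
\end{equation}
As $N\to\infty$, the vector $(2N/p)^{1/p}U_p^{N,n}$ converges in law to $n$ independent copies of the generalized Gaussian variable $X_p$, whose density is proportional to $\exp(-|x|^p/2)$. For this connection and its uses, see \citet{SchechtmanZinn1990}, \citet{Rachev1991} and \citet{Barthe2005}.

The limit laws are totally ordered by scale mixing. The Gaussian base was treated by \citet{West1987}, and further pairs by \citet{Dytso2018}. \citet{Salazar2026} showed that
\begin{equation}
X_p\stackrel{d}{=}V_{p,q}X_q
\label{eq:salazar}
\end{equation}
with an independent positive factor exactly when $p\le q$, and identified the factor as a size-biased power of a positive $(p/q)$-stable variable. The case $q=2$ is a standard source of inequalities for $B_p^N$ \citep{Eskenazis2018}. Such arguments first replace the ball by a product measure, and then apply \eqref{eq:salazar} in each coordinate.

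We ask whether the factorization is already present in the balls. That is, when is there a diagonal random matrix $D$, with positive diagonal entries, such that
\begin{equation}
U_p^{N,n}\stackrel{d}{=}DU_q^{N,n},\qquad D\perp U_q^{N,n}\,?
\label{eq:question}
\end{equation}
The entries of $D$ may depend on one another. The closest earlier result known to us concerns the cube, $q=\infty$. By the theory of multiply monotone functions \citep{Williamson1956,McNeil2009}, the function $(1-\|x\|_1)_+^\lambda$ on $\R^n$ is a mixture of indicators of centered coordinate boxes exactly when $\lambda\ge n-1$. After a change of variables, this answers \eqref{eq:question} for the cube with the condition $N-n\ge p(n-1)$. There the mixing measure is found by differentiating once in each coordinate, which is no longer possible for finite $q$.

We answer the question for all finite $p$ and $q$. For $p\ne q$ and $N\ge2$, Theorem~\ref{thm:main} states that
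\[
\eqref{eq:question}\text{ has a solution}
\quad\Longleftrightarrow\quad
p<q\ \text{ and }\ N-n\ge(n-1)\max\left\{p,\frac{pq}{2(q-p)}\right\}.
\]
Thus, for $p<q$, an explicit positive proportion of the coordinates can be factorized exactly. The proportion grows with $q$ until $q=2p$. From that point on it equals the proportion for the cube.

The main step is a property of the factor in \eqref{eq:salazar}. Put $\alpha=p/q$. Up to scale, $V_{p,q}^p$ has density proportional to $t^{1/p}M_\alpha(t)$, where $M_\alpha$ is the Mittag-Leffler density, also called the M-Wright function. Theorem~\ref{thm:product} shows that
\begin{equation}
t^{-\delta}M_\alpha(at)M_\alpha(bt)=\int_0^\infty M_\alpha(ct)\,\nu_{a,b}(\mathrm{d}c),\qquad t>0,
\label{eq:product}
\end{equation}
holds with positive measures $\nu_{a,b}$, for all $a,b>0$, exactly when $\delta\ge\max\{0,(2\alpha-1)/(2-2\alpha)\}$. Two instances with $\delta=0$ are classical. The function $M_{1/2}$ is Gaussian, and $M_{1/3}$ is an Airy function, covered by the product formula for Macdonald functions behind the convolution of \citet{Volkovich1992}. The subordination and multiplication identities of \citet{Mainardi2003} and \citet{Paris2016} are of another kind, since they evaluate integrals of products. We know of no earlier formula \eqref{eq:product} for general $\alpha$. Our proof uses the moment recursion of \citet{BertoinYor2001}, the excursion formulas of \citet{Louchard1984} and \citet{Profeta2021}, and a complete monotonicity property that also follows from \citet{Fourati2016}.

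\paragraph{Contents.} Section~\ref{sec:prelim} reduces \eqref{eq:question} to a Mellin quotient and derives the obstructions. Section~\ref{sec:product} proves the product formula, and Section~\ref{sec:theorem} deduces the threshold. Section~\ref{sec:consequences} contains consequences and examples, and Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}
\label{sec:prelim}

For $0<\alpha<1$ we use the notation
\[
\beta=1-\alpha,\qquad r=\frac\alpha\beta,\qquad h=\frac1\beta=1+r,\qquad
w_0=\frac{r^r}{h^h},\qquad \kappa=\max\left\{1,\frac h2\right\}.
\]
We abbreviate ``completely monotone on $(0,\infty)$'' to CM. A Bernstein function is a nonnegative function with CM derivative. If $f>0$ and $-(\log f)'$ is CM, then $f$ is CM; see \citet{Schilling2012}. The symbol $\asymp$ means that a ratio stays between two positive constants.

\begin{definition}[Mittag-Leffler density]
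Let $S_\alpha>0$ satisfy $\E e^{-uS_\alpha}=e^{-u^\alpha}$. We write $M=M_\alpha$ for the density of $S_\alpha^{-\alpha}$. An $M$-mixture is a finite function on $(0,\infty)$ of the form $\int M(ct)\,\nu(\mathrm{d}c)$, with $\nu$ a positive measure on $(0,\infty)$.
\end{definition}

The following facts are classical \citep{Zolotarev1986,Gorenflo1999}. The function $M$ is positive on $[0,\infty)$ and extends to an entire function of order $h$, with
\begin{gather}
M(t)=\frac1\pi\sum_{j\ge1}\frac{(-t)^{j-1}}{(j-1)!}\,\Gamma(\alpha j)\sin(\pi\alpha j),
\label{eq:series}\\
\int_0^\infty t^sM(t)\dd t=\Phi(s):=\frac{\Gamma(1+s)}{\Gamma(1+\alpha s)},\qquad s>-1.
\label{eq:Phi}
\end{gather}
By Wright's expansion \citep[Theorem~2.1.3]{Gorenflo1999}, there is $c_\alpha>0$ such that, for every $\varepsilon>0$,
\begin{equation}
M(t)\sim c_\alpha t^{h/2-1}e^{-w_0t^h},\qquad |t|\to\infty,\quad
|\arg t|\le\min\{3\pi\beta/2,\pi\}-\varepsilon .
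\label{eq:wright}
\end{equation}

It is convenient to let the exponent in \eqref{eq:density} be arbitrary.

\begin{definition}[Coordinatewise scale-mixture relation]
For $\lambda>-1$, let $Y_{p,\lambda}$ have density proportional to $(1-\|x\|_p^p)^\lambda$ on $B_p^n$. For random vectors in $\R^n$, write $Y\scle Y'$ if $Y\stackrel{d}{=}DY'$ for some $D=\operatorname{diag}(D_1,\dots,D_n)$ independent of $Y'$, with all $D_i>0$.
\end{definition}

\begin{definition}[Positive Mellin transform]
A finite function on $(0,\infty)^n$ is a positive Mellin transform if it has the form $s\mapsto\int\prod_ix_i^{s_i}\,\nu(\mathrm{d}x)$, with $\nu$ a positive measure on $(0,\infty)^n$.
\end{definition}

The function determines $\nu$. The class is closed under products, and in one variable it contains the CM functions.

\begin{lemma}[Mellin quotient and uniqueness]
\label{lem:quotient}
Let $p,q>0$ and $\lambda,\mu>-1$, and define $\Phi$ by the gamma quotient in \eqref{eq:Phi} with $\alpha=p/q$. Then $Y_{p,\lambda}\scle Y_{q,\mu}$ if and only if
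\begin{equation}
R(s)=\frac{\Gamma(1+\mu+\alpha S)}{\Gamma(1+\lambda+S)}\prod_{i=1}^n\Phi(s_i),\qquad S=s_1+\dots+s_n,
\label{eq:R}
\end{equation}
is a positive Mellin transform. The law of $D$ is then unique.
\end{lemma}

\begin{proof}
By Dirichlet's integral, $\E\prod_i|(Y_{p,\lambda})_i|^{ps_i-1}$ is a constant multiple of $\prod_i\Gamma(s_i)/\Gamma(1+\lambda+S)$. The same moment of $Y_{q,\mu}$ is a constant multiple of $\prod_i\Gamma(\alpha s_i)/\Gamma(1+\mu+\alpha S)$. Hence any factor satisfies
\begin{equation}
\E\prod_iD_i^{ps_i-1}=\frac{R(s)}{R(1/p,\dots,1/p)} .
\label{eq:D}
\end{equation}
This gives necessity and uniqueness. Conversely, if $\nu$ represents $R$, let $(D_i^p)_i$ have law proportional to $\prod_ix_i^{1/p}\,\nu(\mathrm{d}x)$. Then \eqref{eq:D} holds, so the vectors of absolute values of $Y_{p,\lambda}$ and $DY_{q,\mu}$ have the same law. Both laws are invariant under coordinate sign changes, so they coincide.
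\end{proof}

The two terms in the threshold come from two different asymptotic regimes of $R$.

\begin{lemma}[Obstructions]
\label{lem:obstructions}
Let $0<\alpha<1$ and $\lambda,\mu>-1$. If $R$ is a positive Mellin transform, then
\begin{align}
\lambda-\mu&\ge(n-1)\max\{1/2,\beta\}=(n-1)\beta\kappa,
\label{eq:a}\\
1+\lambda&\ge\min\{n,(1+\mu)/\alpha\}.
\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu$ represent $R$. For a measurable $f\ge0$ and integers $k\to\infty$,
\begin{equation}
\int f^k\dd\nu\asymp k^\gamma\quad\Longrightarrow\quad\gamma\le0 .
\label{eq:growth}
\end{equation}
Indeed, polynomial growth forces $f\le1$ almost everywhere, and then the integrals are nonincreasing in $k$.

Stirling's formula gives, for fixed $\sigma>0$, integers $j\ge0$, and $S\ge1$,
\[
\Phi(\sigma+hj)\asymp j!\,w_0^{-j}(1+j)^{\beta\sigma-1/2},
\qquad
\frac{\Gamma(1+\mu+\alpha S)}{\Gamma(1+\lambda+S)}\asymp\frac{S^{\mu-\lambda}}{\Phi(S)} .
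\]
By the multinomial theorem, and since $\beta-1/2>-1$,
\begin{align*}
\int x_1\cdots x_n\Bigl(\sum_ix_i^h\Bigr)^k\nu(\mathrm{d}x)
&=\sum_{j_1+\dots+j_n=k}\frac{k!}{\prod_ij_i!}\,R(1+hj_1,\dots,1+hj_n)\\
&\asymp k^{\mu-\lambda+1/2-n\beta}\sum_{j_1+\dots+j_n=k}\ \prod_i(1+j_i)^{\beta-1/2}\\
&\asymp k^{\mu-\lambda+(n-1)/2}.
\end{align*}
Applying \eqref{eq:growth} to the measure $x_1\cdots x_n\,\nu(\mathrm{d}x)$ gives $\lambda-\mu\ge(n-1)/2$.

Next we use Landau's theorem: a finite endpoint of the real interval of convergence of the Laplace transform of a positive measure is a singular point \citep[Chapter~II]{Widder1941}. For $k\ge n$, the function $R(k,\sigma,\dots,\sigma)$ is analytic at every $\sigma>-1$. Its integral representation therefore holds for all such $\sigma$, and
\[
\int x_1^k(x_2\cdots x_n)^\sigma\,\nu(\mathrm{d}x)=R(k,\sigma,\dots,\sigma)\asymp k^{\mu-\lambda-(n-1)\beta\sigma}.
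\]
Using \eqref{eq:growth} and letting $\sigma\downarrow-1$ gives $\lambda-\mu\ge(n-1)\beta$.

In the same way, $R(\sigma,\dots,\sigma)$ is given by its integral, and hence is positive, whenever $n\sigma>-\min\{n,(1+\mu)/\alpha\}$. If \eqref{eq:b} failed, this range would contain the zero at $n\sigma=-1-\lambda$.
\end{proof}

\section{The product formula}
\label{sec:product}

We will write the left side of \eqref{eq:product} as one dilate of $M$ times a CM function of $t$ or of $t^h$, and then absorb the CM factor into the scale.

\subsection{Absorbing completely monotone factors}

\begin{lemma}[Two Bernstein functions]
\label{lem:bernstein}
The function $\phi(\sigma)=\Phi(\gamma\sigma+\gamma)/\Phi(\gamma\sigma)$ is a Bernstein function in each of the following cases:
\begin{enumerate}
\item $\gamma=1$ and $0<\alpha<1$;
\item $\gamma=h$ and $1/2\le\alpha<1$.
\end{enumerate}
\end{lemma}

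\begin{proof}
In the first case, with $z=\alpha(\sigma+1)$,
\[
\alpha\phi(\sigma)=\frac{\Gamma(z+\beta)}{\Gamma(z)}
=\frac{z}{\Gamma(\alpha)}\int_0^\infty e^{-zx}(e^x-1)^{-\beta}\dd x .
\]
This is a Bernstein function because $(e^x-1)^{-\beta}$ decreases.

In the second case $r\ge1$. Write $r=d+\rho$, with $d\ge1$ an integer and $0\le\rho<1$. Then, for a constant $c>0$,
\[
\phi(\sigma)=\frac{\Gamma(h\sigma+h)\Gamma(r\sigma)}{\Gamma(h\sigma)\Gamma(r\sigma+r)}=c\,\phi_0(\sigma)e^{\Lambda(\sigma)},
\]
where
\[
\phi_0(\sigma)=\frac{\prod_{j=1}^d(\sigma+j/h)}{\prod_{j=1}^{d-1}(\sigma+j/r)},\quad
e^{\Lambda(\sigma)}=\frac{H(h\sigma+h)}{H(r\sigma+r)},\quad
H(x)=\frac{\Gamma(x)}{x^\rho\,\Gamma(x-\rho)} .
\]
Since $j/h<j/r<(j+1)/h$ for $1\le j<d$, all residues of $\phi_0$ are negative. Thus
\[
\phi_0(\sigma)=\sigma+a_0-F_0(\sigma),\qquad a_0=\frac{d(d+1)}{2h}-\frac{d(d-1)}{2r},
\]
with $F_0$ CM. This finishes the proof if $\rho=0$, so let $\rho>0$.

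Put $\omega(t)=(e^{\rho t}-1)/(1-e^{-t})$. The integral formula for the digamma function and the limit $H(\infty)=1$ give
\[
\log H(x)=-\int_0^\infty e^{-xt}\,\frac{\omega(t)-\rho}{t}\dd t,\qquad x>\rho .
\]
Hence $\Lambda$ is the Laplace transform of
\[
\ell(x)=e^{-x}\,\frac{\omega(x/r)-\omega(x/h)}{x}=e^{-x}\int_{1/h}^{1/r}\omega'(xv)\dd v .
\]
We claim that
\begin{equation}
\omega'>0,\qquad \omega''\le\frac{1+\rho}2\,\omega'\qquad\text{on }[0,\infty).
\label{eq:omega}
\end{equation}
With $T=1-v+ve^t$, one has $1+\omega(t)=(1+\rho)\int_0^1T^\rho\dd v$. Therefore
\begin{align*}
\omega'&=\rho(1+\rho)e^t\int_0^1vT^{\rho-1}\dd v,\\
\frac{1+\rho}2\,\omega'-\omega''&=\frac{\rho(1-\rho^2)}2\,e^t\int_0^1vT^{\rho+1}\,\frac{ve^t-(1-v)}{T^3}\dd v .
\end{align*}
The last fraction has integral zero, since $\int_0^1ve^tT^{-3}\dd v$ and $\int_0^1(1-v)T^{-3}\dd v$ both equal $e^{-t}/2$. It changes sign once, from negative to positive, and $vT^{\rho+1}$ increases in $v$. This proves \eqref{eq:omega}.

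Because $r\ge1+\rho$, \eqref{eq:omega} gives $\ell>0$ and $\ell'\le-\ell/2$. Thus $\Lambda$ is CM, and
\[
(\sigma+\tfrac12)\Lambda(\sigma)=\ell(0)-F_1(\sigma),
\]
where $F_1$, the Laplace transform of $-\ell'-\ell/2$, is CM. Moreover $\ell(0)=\rho(1+\rho)/(2rh)$, so $a_0+\ell(0)=1/2$. Combining these identities,
\[
\frac{\phi}{c}=\sigma+\frac12-F_1\frac{e^\Lambda-1}{\Lambda}
-\ell(0)\left(e^\Lambda-\frac{e^\Lambda-1}{\Lambda}\right)-F_0e^\Lambda .
\]
The three functions of $\Lambda$ have nonnegative Taylor coefficients, so the three subtracted terms are CM. Hence $\phi'$ is CM, and $\phi>0$ by definition.
\end{proof}

The moment recursion in the next proof is that of \citet{BertoinYor2001}.

\begin{lemma}[Absorption]
\label{lem:absorption}
In either case of Lemma~\ref{lem:bernstein}, $G(t^\gamma)M(t)$ is an $M$-mixture for every CM function $G$.
\end{lemma}

\begin{proof}
Let $\xi$ be the subordinator with Laplace exponent $\phi$, sent to $+\infty$ when killed. Its Lamperti transform is
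\[
Z_\tau=e^{\xi_{\theta(\tau)}}\in[1,\infty],\qquad
\theta(\tau)=\inf\Bigl\{s:\int_0^se^{\xi_v}\dd v>\tau\Bigr\}.
\]
For $\sigma>0$, put $g(\tau,\sigma)=\E Z_\tau^{-\sigma}$. Since $\int_\tau^\infty Z_v^{-\sigma-1}\dd v=\int_{\theta(\tau)}^\infty e^{-\sigma\xi_s}\dd s$, the strong Markov property gives
\[
g(\tau,\sigma)=\phi(\sigma)\int_\tau^\infty g(v,\sigma+1)\dd v,\qquad g(0+,\sigma)=1 .
\]
By iteration, $g(\cdot,\sigma)$ is the Laplace transform of a probability law whose $k$th moment is
\[
\phi(\sigma)\cdots\phi(\sigma+k-1)=\Phi(\gamma\sigma+\gamma k)/\Phi(\gamma\sigma).
\]
These moments determine the law, because $\phi$ grows at most linearly. Comparison with \eqref{eq:Phi} yields
\[
\int_0^\infty t^{\gamma\sigma}e^{-\tau t^\gamma}M(t)\dd t=\Phi(\gamma\sigma)\,\E Z_\tau^{-\sigma},\qquad\sigma>0 .
\]
By uniqueness of Mellin transforms and continuity in $t$,
\[
e^{-\tau t^\gamma}M(t)=\E\bigl[Z_\tau^{1/\gamma}M(Z_\tau^{1/\gamma}t);\,Z_\tau<\infty\bigr],\qquad t>0 .
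\]
Integrate in $\tau$ against the measure whose Laplace transform is $G$.
\end{proof}

For $\alpha\ge1/2$, the CM factor is supplied by the following refinement of the representation of \citet{Kanter1975}. It also follows from \citet[Theorems~4.1 and~5.1]{Fourati2016}; we give a direct proof.

\begin{lemma}[Complete monotonicity in $t^h$]
\label{lem:kanter}
If $1/2\le\alpha<1$, then $t^{1-h/2}M(t)=G(t^h)$ with $G$ CM.
\end{lemma}

\begin{proof}
By \eqref{eq:Phi}, $\int_0^\infty u^{z-1/2}G(u)\dd u=h\Phi(hz)$. Thus $G$ is a mixture of exponentials as soon as $Q(z)=w_0^z\Phi(hz)/\Gamma(z+1/2)$ is a positive Mellin transform. Put $f_x(v)=1/(e^{x/v}-1)$. The integral formula for the trigamma function gives
\[
(\log Q)''(z)=\int_0^\infty xe^{-zx}\bigl[f_x(r+1)-f_x(r)-f_x(2)+f_x(1)\bigr]\dd x .
\]
We have $f_x'(v)=x^{-1}(y/\sinh y)^2$ with $y=x/(2v)$, so $f_x$ is convex. Since $r\ge1$, the bracket is nonnegative. By Stirling's formula $(\log Q)'(\infty)=0$. Hence $-(\log Q)'$ is CM, and so is $Q$.
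\end{proof}

\subsection{The logarithmic derivative for $\alpha<1/2$}

In this range the CM factor will be a quotient of three dilates of $M$. For $\alpha<1/3$ we study it through the zeros of $M$. Their asymptotic positions are known \citep[Theorem~2.4.3]{Gorenflo1999}, but we need bounds that hold from the first zero on.

\begin{lemma}[Location of the zeros]
\label{lem:zeros}
Let $0<\alpha<1/3$ and $C=w_0\sin(\pi r)/\pi$. There are $t_k>0$ with $k-3/8\le Ct_k^h\le k$, $k\ge1$, such that
\[
-(\log M)''(t)=\sum_{k\ge1}(t+t_k)^{-2},\qquad t>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a phase representation.} Put $m=1/\alpha>3$ and
\[
P(w)=\max\{w,0\}^m-mw+m-1,\qquad w\in\R .
\]
This is a convex $C^3$ function with minimum $P(1)=0$ and $P'''\ge0$. For $v>0$, let $w_-<1<w_+$ solve $P(w_\pm)=v$, and put
\[
L(v)=w_+-w_-,\qquad l_\pm=1/|P'(w_\pm)|,\qquad \varrho=-L'' .
\]
Then $L'=l_-+l_+$, $L'(\infty)=1/m$, and
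\[
\varrho=\sum_\pm\frac{P''}{|P'|^3}(w_\pm)>0,\qquad
\varrho'=\sum_\pm\frac{P'P'''-3P''^2}{|P'|^5}(w_\pm)\le0,
\]
because $P'P'''\le P''^2$. Also $\varrho(v)=O(v^{-3/2})$ at zero.

Let
\[
W(z)=\sum_{j\ge0}\frac{\Gamma(1+\alpha j)}{j!}z^j=1+z\int_0^\infty e^{zw-w^m}\dd w .
\]
By \eqref{eq:series}, $\pi\alpha tM(-t)=\Impart W(te^{i\pi\alpha})$. For $z=mu^\beta$ with $u>0$, write $1=z\int_{-\infty}^0e^{zw}\dd w$ and replace $w$ by $u^\alpha w$. This gives $W(mu^\beta)=me^{(m-1)u}J(u)$, where
\[
J(u)=u\int_\R e^{-uP(w)}\dd w=\frac1m+\int_0^\infty(1-e^{-uv})\varrho(v)\dd v .
\]
The identity extends analytically to $\Repart u>0$. Take $u=x+iy=(t/m)^he^{i\pi r}$. Then $x,y>0$, since $r<1/2$, and $(m-1)y=\pi Ct^h$. Hence
\begin{equation}
M(-t)\ \text{ has the sign of }\ \Impart\bigl(e^{i\pi Ct^h}J(u)\bigr).
\label{eq:phase}
\end{equation}

\emph{Step 2: two phase bounds.} Put $\eta=3\pi/8$. We claim that
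\begin{equation}
\Impart J(u)\ge0,\qquad \Impart\bigl(e^{-i\eta}J(u)\bigr)\le0 .
\label{eq:phase-bounds}
\end{equation}
The first quantity is $\int_0^\infty e^{-xv}\varrho(v)\sin(yv)\dd v$, which is nonnegative because $e^{-xv}\varrho(v)$ decreases. The second is
\[
-\frac{\sin\eta}m+\int_0^\infty\chi(v)\varrho(v)\dd v,\qquad \chi(v)=e^{-xv}\sin(yv+\eta)-\sin\eta .
\]
Note that $\sin(yv+\eta)\le\sin\eta+yv\cos\eta$. If $m\ge4$, then $\arg u\le\pi/3$, so $x\ge y\cot\eta$ and $\chi\le0$. This proves the claim for $m\ge4$.

Suppose that $3<m<4$. Concavity of $|P'|$ on $(-\infty,1]$ gives $1-w_-\le2vl_-$. The identity
\[
mP(w)-(w-1)P'(w)=m\bigl(w^{m-1}-1-(m-1)(w-1)\bigr)\ge0,\qquad w\ge1,
\]
gives $w_+-1\le4vl_+$. Finally $l_+\le l_-$, because $P'(w_\pm)^2$ has $v$-derivative $2P''(w_\pm)$ and $P''$ is nondecreasing. Together these show that
\begin{equation}
L(v)\le3vL'(v).
\label{eq:L}
\end{equation}
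Let $v_1=\tan\eta/(2y)$. Put $\tilde\chi(v)=yv\cos\eta$ for $v\le v_1$, and $\tilde\chi(v)=-\sin\eta$ for $v>v_1$. On $[0,v_1]$ we have $\chi\le\tilde\chi$. For $v>v_1$, the second mean value theorem gives
\[
y\int_0^v(\chi+\sin\eta)\le1+\cos\eta\le\frac{5\sin^2\eta}{8\cos\eta}=y\int_0^v(\tilde\chi+\sin\eta).
\]
The middle inequality is equivalent to $\cos\eta\le5/13$, and $\cos\eta<0.383<5/13$. Thus $\int_0^v\chi\le\int_0^v\tilde\chi$ for all $v$. Since $\varrho$ is nonincreasing, integration by parts gives $\int\chi\varrho\le\int\tilde\chi\varrho$. By \eqref{eq:L},
\begin{align*}
\Impart\bigl(e^{-i\eta}J(u)\bigr)
&\le y\cos\eta\,\bigl(L(v_1)-v_1L'(v_1)\bigr)-\sin\eta\,L'(v_1)\\
&\le(2yv_1\cos\eta-\sin\eta)L'(v_1)=0 .
\end{align*}
This proves \eqref{eq:phase-bounds}. By \eqref{eq:phase}, $(-1)^kM(-t)$ is nonpositive at $Ct^h=k-3/8$ and nonnegative at $Ct^h=k$. Choose a zero $t_k$ of $M(-t)$ in each of these closed intervals.

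\emph{Step 3: the canonical product.} Let $\Pi(t)=\prod_k(1+t/t_k)e^{-t/t_k}$, an entire function of order $h\in(1,3/2)$. Put $E(v)=\#\{k:t_k\le v\}-Cv^h$. Then $|E|\le1$, and $E(v)=-Cv^h$ near zero. For $|\arg t|<\pi$, integration by parts gives
\[
\log\Pi(t)=-t^2\int_0^\infty\frac{Cv^h+E(v)}{v^2(v+t)}\dd v
=-w_0t^h-c_1t+t\int_0^\infty\frac{E(v)}{v(v+t)}\dd v,
\]
where $c_1=\int_0^\infty E(v)v^{-2}\dd v$. The last term is $O(\log|t|)$ for $|\arg t|\le\pi-\varepsilon$, and its modulus is at most $\log t+O(1)$ as $t\to+\infty$.

The function $Q(t)=e^{-c_1t}M(t)/\Pi(t)$ is entire of order at most $h$. By \eqref{eq:wright}, it is polynomially bounded for $|\arg t|\le\pi-\varepsilon$. Taking $2\varepsilon<\pi/h$, the Phragm\'en--Lindel\"of principle gives such a bound in the remaining sector. So $Q$ is a polynomial. On the positive axis $Q(t)=O(t^{h/2})=o(t)$, so $Q$ is constant. Two logarithmic differentiations finish the proof.
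\end{proof}

\begin{lemma}[A monotone kernel]
\label{lem:kernel}
If $0<\alpha<1/2$, there is a function $K\ge0$ such that $x^hK(x)$ is nonincreasing and
\[
-(\log M)''(t)=\int_0^\infty xe^{-tx}K(x)\dd x,\qquad t>0 .
\]
\end{lemma}

\begin{proof}
Let first $1/3\le\alpha<1/2$. Here $K$ is given by the excursion-area formulas of \citet{Louchard1984}, for $\alpha=1/3$, and \citet[Theorem~1]{Profeta2021}. We recall the derivation in our normalization. With $m=1/\alpha\in(2,3]$, \eqref{eq:series} gives
\[
M(t)=\frac m{2\pi i}\int e^{w^m-tw}\dd w,
\]
where the contour comes in along $\arg w=-\pi\alpha$ and leaves along $\arg w=\pi\alpha$. Let $Z$ be the stable process without negative jumps for which $\E e^{-w(Z_s-Z_0)}=e^{smw^{m-1}}$, $\Repart w\ge0$. Its generator multiplies $e^{-tw}$ by $mw^{m-1}$. By integration by parts, it therefore maps $M(t)$ to $tM(t)$. If $T_y$ is the almost surely finite hitting time of $y$, optional stopping gives
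\[
M(x)=M(y)\,\E_x\exp\Bigl(-\int_0^{T_y}Z_s\dd s\Bigr),\qquad 0<y<x .
\]
The excursions of $Z$ above its infimum, indexed by their starting level, form a Poisson point process. Let $\mathbf n$ be its characteristic measure. An excursion from level $t$ with length $\zeta$ and area $\mathcal A$ contributes $t\zeta+\mathcal A$ to the integral. The exponential formula thus gives
\[
-(\log M)'(t)=\mathbf n\bigl(1-e^{-t\zeta-\mathcal A}\bigr).
\]
By scaling, $\mathbf n(\zeta\in\mathrm{d}x)=cx^{-h}\dd x$, and given $\zeta=x$ the area has the law of $x^h\mathcal A_1$, where $\mathcal A_1>0$ is the area of the normalized excursion. Hence $K(x)=cx^{-h}\E e^{-x^h\mathcal A_1}$ has the required properties.

Now let $\alpha<1/3$. By Lemma~\ref{lem:zeros}, we may take $K(x)=\sum_ke^{-t_kx}$. Put $u_k=Ct_k^h\in[k-3/8,k]$. Since $e^{-t_kx}=\E\exp(-S_\beta x^hu_k/C)$, it suffices to show that $z\sum_ke^{-zu_k}$ is nonincreasing in $z>0$. Equivalently,
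\begin{equation}
\sum_{k\ge1}g(zu_k)\ge0,\qquad g(y)=(y-1)e^{-y}.
\label{eq:sum}
\end{equation}
For $z\ge8/5$, every term is nonnegative. For $z<8/5$, we use $g'(y)\le(2-y)_+e^{-y}$. As $(2-y)_+$ is nonincreasing,
\begin{align*}
g(zk)-g(zu_k)&\le\int_{z(k-3/8)}^{zk}(2-y)_+e^{-y}\dd y\\
&\le\frac{e^{3z/8}-1}{e^z-1}\int_{z(k-1)}^{zk}(2-y)_+e^{-y}\dd y .
\end{align*}
Sum over $k$, use $\int_0^2(2-y)e^{-y}\dd y=1+e^{-2}$, and evaluate $\sum_kg(zk)$ by the geometric series. This gives
\begin{align*}
\frac{e^z-1}z\sum_kg(zu_k)
&\ge\frac1{1-e^{-z}}-\frac1z-(1+e^{-2})\frac{e^{3z/8}-1}z\\
&\ge\frac12+\frac z{12}-\frac{z^3}{720}-(1+e^{-2})\frac{e^{3z/8}-1}z ,
\end{align*}
where the second step follows from the partial fraction expansion of $\coth$. The last expression is concave on $[0,8/5]$. It exceeds $0.5-0.43$ at $z=0$ and $0.62-0.59$ at $z=8/5$. It is therefore positive, which proves \eqref{eq:sum}.
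\end{proof}

\subsection{The sharp exponent}

\begin{theorem}[Product formula for Mittag-Leffler densities]
\label{thm:product}
Let $0<\alpha<1$ and $\delta\in\R$. The function $t^{-\delta}M(at)M(bt)$ is an $M$-mixture for all $a,b>0$ if and only if
\[
\delta\ge\kappa-1=\max\left\{0,\frac{2\alpha-1}{2(1-\alpha)}\right\}.
\]
In that case $\Phi(s_1)\Phi(s_2)/\Phi(s_1+s_2+1+\delta)$ is a positive Mellin transform.
\end{theorem}

\begin{proof}
For $\varepsilon>0$ the function $t^{-\varepsilon}$ is CM. By Lemma~\ref{lem:absorption} with $\gamma=1$, the mixture property for one $\delta$ therefore implies it for all larger $\delta$. So for sufficiency we may take $\delta=\kappa-1$.

If $\alpha\ge1/2$, then $\delta=h/2-1$. By scaling, assume $b=1$. Lemma~\ref{lem:kanter} shows that $t^{-\delta}M(at)$ is a CM function of $t^h$, and Lemma~\ref{lem:absorption} with $\gamma=h$ applies.

If $\alpha<1/2$, then $\delta=0$. By scaling, assume $a^h+b^h=1$, and put
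\[
G(t)=\frac{M(at)M(bt)}{M(t)} .
\]
By Lemma~\ref{lem:kernel},
\[
(\log G)''(t)=\int_0^\infty xe^{-tx}\bigl[K(x)-K(x/a)-K(x/b)\bigr]\dd x .
\]
The bracket is nonnegative, because $K(x/a)\le a^hK(x)$ and $K(x/b)\le b^hK(x)$. By \eqref{eq:wright}, the convex function $\log G$ is $O(\log t)$ at infinity, so its derivative tends to zero. Hence $-(\log G)'$ is CM, and so is $G$. Lemma~\ref{lem:absorption} with $\gamma=1$ applies.

Next suppose that \eqref{eq:product} holds for some $\delta>-2$ and all $a,b$. For large $s$,
\[
\Phi(s)\int c^{-s-1}\nu_{a,b}(\mathrm{d}c)=\int_0^\infty t^{s-\delta}M(at)M(bt)\dd t .
\]
So $\nu_{a,b}$ is unique and vaguely continuous in $(a,b)$. With $S=s_1+s_2$, Tonelli's theorem gives
\begin{align*}
\Phi(s_1)\Phi(s_2)&=\int_0^\infty\!\!\int_0^\infty a^{s_1}t^{S+1}M(at)M(t)\dd t\dd a\\
&=\Phi(S+1+\delta)\int_0^\infty\!\!\int_0^\infty(a/c)^{s_1}(1/c)^{s_2}\,c^{-2-\delta}\,\nu_{a,1}(\mathrm{d}c)\dd a .
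\end{align*}
This proves the last assertion.

For necessity, the first paragraph allows us to assume $\delta>-2$. The quotient just obtained is \eqref{eq:R} with $n=2$, $\lambda=1+\delta$ and $\mu=\alpha\lambda$. Then \eqref{eq:a} reads $1+\delta\ge\kappa$.
\end{proof}

\section{The factorization theorem}
\label{sec:theorem}

We first allow the two exponents to be unrelated.

\begin{theorem}[Two free exponents]
\label{thm:exponents}
Let $0<p<q<\infty$, $\alpha=p/q$, $n\ge1$ and $\lambda,\mu>-1$. Conditions \eqref{eq:a} and \eqref{eq:b} are necessary for $Y_{p,\lambda}\scle Y_{q,\mu}$. Condition \eqref{eq:a} together with
\begin{equation}
1+\lambda\ge\min\{1+(n-1)\kappa,\,(1+\mu)/\alpha\}
\label{eq:c}
\end{equation}
is sufficient. If $q\ge2p$, then \eqref{eq:b} and \eqref{eq:c} coincide, and the criterion is exact.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:quotient} and~\ref{lem:obstructions}. For sufficiency, put $\lambda_0=(n-1)\kappa$ and $z_j=s_1+\dots+s_j+(j-1)\kappa$. By Theorem~\ref{thm:product},
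\[
\frac{\prod_i\Phi(s_i)}{\Phi(S+\lambda_0)}=\prod_{j=1}^{n-1}\frac{\Phi(z_j)\Phi(s_{j+1})}{\Phi(z_j+s_{j+1}+\kappa)}
\]
is a positive Mellin transform. The remaining factor of $R$ is
\[
F(S)=\frac{\Gamma(1+z)\Gamma(B+\alpha z)}{\Gamma(A+z)\Gamma(1+\alpha z)},
\]
where $z=S+\lambda_0$, $A=1+\lambda-\lambda_0$ and $B=1+\mu-\alpha\lambda_0$. The hypotheses say that $A\ge B$ and $A\ge\min\{1,B/\alpha\}$. We show that $F$ is CM by the usual digamma test for gamma ratios \citep[see][]{Karp2016}. For $S>0$,
\[
-(\log F)'(S)=\int_0^\infty e^{-zx}\bigl[k_B(x/\alpha)-k_A(x)\bigr]\dd x,\qquad
k_A(x)=\frac{e^{(1-A)x}-1}{e^x-1}.
\]
The quantity $k_A(x)$ decreases in $A$. There are three cases.

If $B\notin(0,1)$, then $y^{1-B}$ is convex, so $k_B$ is nondecreasing and $k_B(x/\alpha)\ge k_B(x)\ge k_A(x)$. If $0<B<1\le A$, then $k_B\ge0\ge k_A$. If $0<B<1$ and $A<1$, then $0<B\le\alpha A$, and
\[
k_B(x/\alpha)\ge k_{\alpha A}(x/\alpha)=1-\frac{1-e^{-Ax}}{1-e^{-x/\alpha}}
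\ge1-\frac{1-e^{-Ax}}{1-e^{-x}}=k_A(x).
\]
Thus $F$ is CM, $R$ is a positive Mellin transform, and Lemma~\ref{lem:quotient} applies.
\end{proof}

The cone measure on $\partial B_p^N$ is the law of $U_p^{N,N}/\|U_p^{N,N}\|_p$. For $n<N$, let $\Theta_p^{N,n}$ be the first $n$ coordinates of a point with this law. The $p$th powers of the absolute coordinates of such a point are Dirichlet with all parameters $1/p$ \citep{SchechtmanZinn1990,Rachev1991}. Hence $\Theta_p^{N,n}\stackrel{d}{=}Y_{p,(N-n)/p-1}$.

\begin{theorem}[Factorization of marginals of balls and spheres]
\label{thm:main}
Let $p,q\in(0,\infty)$ be distinct, $N\ge2$ and $1\le n\le N$. Then $U_p^{N,n}\scle U_q^{N,n}$ if and only if
\begin{equation}
p<q\qquad\text{and}\qquad N-n\ge(n-1)\max\left\{p,\frac{pq}{2(q-p)}\right\}.
\label{eq:threshold}
\end{equation}
For $n<N$, the same condition is equivalent to $\Theta_p^{N,n}\scle\Theta_q^{N,n}$. In both cases the law of the factor is unique.
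\end{theorem}

\begin{proof}
For the balls, $\lambda=(N-n)/p$ and $\mu=(N-n)/q$. For the spheres, both exponents are lowered by one.

Let $p<q$. In both cases $\lambda-\mu=\beta(N-n)/p$, so \eqref{eq:a} reads $N-n\ge(n-1)p\kappa$. This is the inequality in \eqref{eq:threshold}. For the balls it says $\lambda\ge(n-1)\kappa$, which implies \eqref{eq:c}. For the spheres, \eqref{eq:c} holds because $1+\lambda=(1+\mu)/\alpha$. Theorem~\ref{thm:exponents} gives the equivalence.

Let $p>q$. A factorization of $n$ coordinates restricts to the first one, so assume $n=1$. Then $R(k)\asymp k^{\mu-\lambda}$, with $\mu-\lambda=(N-1)(1/q-1/p)>0$. By \eqref{eq:growth}, $R$ is not a positive Mellin transform.

Uniqueness is part of Lemma~\ref{lem:quotient}.
\end{proof}

\begin{remark}[The two regimes]
The multinomial sum in Lemma~\ref{lem:obstructions} is governed by terms with all indices comparable, and it gives the term $pq/(2(q-p))$. The second test makes one Mellin variable large and sends the others to their first pole, and it gives the term $p$. Theorem~\ref{thm:main} shows that, for $p<q$, these two tests are the only obstructions.
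\end{remark}

\section{Consequences and benchmark cases}
\label{sec:consequences}

The finite-dimensional factors converge to the stable factor of \citet{Salazar2026}.

\begin{corollary}[Generalized Gaussian limit]
Fix $n$ and $0<p<q<\infty$. For $N$ satisfying \eqref{eq:threshold}, let $D^{(N)}$ solve \eqref{eq:question}. As $N\to\infty$, the diagonal of $(2N/p)^{1/p}(2N/q)^{-1/q}D^{(N)}$ converges in law to $n$ independent copies of $V_{p,q}$.
\end{corollary}

\begin{proof}
Rescale \eqref{eq:question} and take logarithms of the absolute coordinates. The characteristic function of the logarithm of the factor is a quotient of two characteristic functions. It converges to $\prod_j\E|X_p|^{it_j}/\E|X_q|^{it_j}=\prod_j\E V_{p,q}^{it_j}$, since the denominators are nonzero multiples of gamma values. L\'evy's continuity theorem applies.
\end{proof}

Taking the base to be a solid Euclidean ball gives a geometric statement.

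\begin{corollary}[Mixtures of ellipsoids]
Let $0<p<2$ and $2\le n\le N$. The law of $U_p^{N,n}$ is a mixture of uniform laws on centered, axis-parallel, $n$-dimensional solid ellipsoids if and only if
\[
N-n\ge\frac{p(n-1)}2\max\{1,2-p\}
\quad\text{and}\quad
N-n\ge\min\{p(n-1),2-p\}.
\]
\end{corollary}

\begin{proof}
These are \eqref{eq:a} and \eqref{eq:b} for $q=2$, $\mu=0$ and $\lambda=(N-n)/p$. Conditions \eqref{eq:b} and \eqref{eq:c} agree. Indeed $\kappa=1$ for $p\le1$, while for $p>1$ both minima equal $2/p$.
\end{proof}

For $\alpha\le1/2$, the product formula defines a convolution of the type introduced by \citet{Urbanik1964}.

\begin{corollary}[Mittag-Leffler convolution]
Let $0<\alpha<1$ and $\Omega=M/M(0)$. For a probability law $\nu$ on $[0,\infty)$, put $\widehat\nu(t)=\int\Omega(ct)\,\nu(\mathrm{d}c)$. The set of these transforms is closed under pointwise products if and only if $\alpha\le1/2$. In that case the rule
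\[
\widehat{\nu_1\diamond\nu_2}=\widehat\nu_1\,\widehat\nu_2
\]
defines a commutative and associative operation on probability laws. It commutes with dilations, and its identity is the point mass at zero.
\end{corollary}

\begin{proof}
Let $\alpha\le1/2$. By Theorem~\ref{thm:product}, $\Omega(at)\Omega(bt)=\int\Omega(ct)\,\nu(\mathrm{d}c)$ for a positive measure $\nu$ that depends measurably on $a,b>0$. As $t\downarrow0$, Fatou's lemma shows that $\nu$ is finite, and dominated convergence shows that its mass is one. The case $ab=0$ is trivial. Integration in $(a,b)$ gives closure under products.

The limit of $\widehat\nu$ at infinity is $\nu(\{0\})$. The rest of $\nu$ is determined by $\widehat\nu$ as well: on the logarithmic scale the transform is a convolution with $\Omega(e^x)$, whose derivative is integrable and has Fourier transform $-is\Phi(is-1)/M(0)$, which has no real zeros. So $\diamond$ is well defined, and its properties follow from those of the pointwise product.

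If $\alpha>1/2$, closure would give \eqref{eq:product} with $\delta=0$, contrary to Theorem~\ref{thm:product}.
\end{proof}

\begin{example}[Cross-polytope and Euclidean ball]
For $p=1$ and $q=2$, the threshold is $N\ge2n-1$. Here $\Phi(s)=2^s\Gamma((1+s)/2)/\sqrt\pi$. At $N=2n-1$, the right side of \eqref{eq:D} is proportional to
\[
\frac{\prod_i\Gamma((1+s_i)/2)}{\Gamma((n+S)/2)} .
\]
Hence $(D_1^2,\dots,D_n^2)$ is uniform on the standard simplex. For $n=2$, this writes the planar marginal of the octahedron as a mixture of stretched planar marginals of $B_2^3$, supported on the ellipses inscribed in the square $B_1^2$.
\end{example}

\begin{example}[The two branches]
For $p=3$ and $q=4$, the factorization of $n$ coordinates exists exactly when $N\ge7n-6$. For $p=3$ and any $q\ge6$, it exists exactly when $N\ge4n-3$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For $0<p<q<\infty$, the factorization of generalized Gaussian laws is the limit of exact factorizations between marginals of $B_p^N$ and $B_q^N$. These exist precisely for
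\[
n\le1+\frac{N-1}{1+\max\{p,\,pq/(2(q-p))\}} .
\]
The change at $q=2p$ corresponds to the index $\alpha=1/2$, the largest one at which scale mixtures of the Mittag-Leffler density are closed under multiplication.

Two questions are left open. First, when $p<q<2p$ and the exponents $\lambda,\mu$ are unrelated, Theorem~\ref{thm:exponents} does not decide the pairs that satisfy \eqref{eq:a} and \eqref{eq:b} but not \eqref{eq:c}. In the notation of its proof, they lie in the triangle $0<B\le A<\min\{1,B/\alpha\}$. None of them occurs in Theorem~\ref{thm:main}. Second, the factor $D$ is specified in general only by its Mellin transform \eqref{eq:D}. It would be useful to construct it at the threshold from simple random variables, as the uniform law on the simplex does for $(p,q)=(1,2)$.

\section*{Acknowledgements}

The question was suggested by the order theorem of \citet{Salazar2026}. Lemma~\ref{lem:quotient} is a multivariate form of the Mellin-quotient argument used there and by \citet{Dytso2018}.

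\end{document}
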